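# The Price of a Flat Landscape in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-FedSAM seeks a flat global model under client-level differential privacy by letting each client perturb the weights separately. We ask what privacy costs when the perturbation is shared, as it is in the definition of global flatness. Consider $M$ clients with convex, $B$-Lipschitz, $L$-smooth losses on $\mathbb R^d$, models of norm at most $R$, perturbation radius $\rho\le R$, and Rényi privacy level $\mu\le1/2$. With $g=\min\{B,L\rho\}$, we prove that the minimax excess of the global sharpness-aware loss is

$$\Theta\Big(BR\min\Big\{1,\frac{\sqrt d}{M\mu}\Big\}+g\rho\min\Big\{1,\frac{d}{M\mu}\Big\}\Big).$$

Low loss and local flatness therefore need about $\sqrt d/\mu$ clients, while global flatness needs about $d/\mu$. With $o(d/\mu)$ clients, even a constant-factor approximation with vanishing additive error is impossible. We also determine the rate when cohorts of $m$ clients share a perturbation, provided $M\mu\ge32md$. A cohort can cost $\sqrt d$ times as much as either a single client or the whole federation.

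## 1. Introduction

Client-level differentially private federated learning (DPFL) hides the entire dataset of each participant, usually by clipping updates and adding noise [3]. Shi et al. [1] observed that models trained in this way lie in sharper regions of the loss than non-private models. Their method, DP-FedSAM, runs Sharpness Aware Minimization (SAM) [2] on each client, with the aim that the aggregate will also be flat. It uses the same noise as before, so flatness appears to have no privacy cost.

**Motivation.** There are two objectives here. In the *local* one, every client faces its own worst perturbation. This objective is an average over clients, so standard private optimization applies. In the *global* one, a single perturbation acts on the average loss. This objective measures the landscape of the released model. Its worst perturbation depends on all the data, and one client can move it across the ball. This leads to our question: *how flat can any private algorithm make the landscape, and how does the answer depend on the number of clients that share the perturbation?*

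Write $N=M\mu$. For $N\ge d$, the answer is as follows, up to absolute constants.

| Perturbation shared by | Minimax excess loss |
|---|---|
| one client (the classical rate [4, 5]) | $BR\sqrt d/N$ |
| $m$ clients, $m\le N/(32d)$ | $\big(BR\sqrt d+\min\{mgR\sqrt d,\ B\rho d\}\big)/N$ |
| all $M$ clients | $\big(BR\sqrt d+g\rho d\big)/N$ |

**Contribution.** **(i)** We determine the minimax rate for global flatness in all parameters, with no logarithmic gap. **(ii)** We attain it with a sampler whose hidden linear tilt absorbs the first-order effect of any one client. **(iii)** We give instances on which a zero-loss model is known in advance, yet privacy forces the sharpness-aware loss to be an arbitrarily large multiple of its minimum. **(iv)** We determine the rate for cohorts and show that it is not monotone in $m$.

## 2. Related work

**Private convex optimization.** For averages of convex Lipschitz losses, the optimal error scales with $d$ under pure privacy and with $\sqrt d$ under approximate privacy [4]. The latter rate is attained by a regularized exponential mechanism [5], building on [6, 7]. Its analysis requires adjacent objectives to differ by an $O(1/M)$-Lipschitz function. Results on private saddle points [11] assume concavity in the maximizing variable. The global objective has neither property. Hsu et al. [19] study private linear programs, which also involve a maximum of data-dependent terms. Ghazi et al. [12] show that privacy and robustness to input perturbations are jointly harder than either alone for halfspaces.

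**Sharpness Aware Minimization.** The number of examples sharing a perturbation is studied as $m$-sharpness in [2, 8]. The distinction between local and global perturbations in federated learning is discussed in [9]. Park et al. [10] note that a direct private implementation of SAM spends its budget twice, and they avoid this by reusing the previous noisy gradient. Neither [1] nor [10] bounds the optimal excess sharpness-aware loss.

The closest works are [4, 5]. For the global objective, their tools give the lower bound $BR\min\{1,\sqrt d/N\}$ and the upper bound $\min\{BRd/N,\ BR\sqrt d/N+g\rho\}$. We know of no better published bounds, and both can be polynomially loose. Our sampler extends [5]. Absorbing a gradient into a random linear term is the idea behind objective perturbation [13]. Our global lower bound uses exponentially many disjoint caps, as in Feldman [14], and the resampling argument of the private Assouad method [15].

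## 3. Preliminary

### 3.1 Federated Learning

A dataset is a list of client losses $f_1,\dots,f_M:\mathbb R^d\to\mathbb R$, with average $f$. Norms are Euclidean, $\mathcal W=\{w:\|w\|\le R\}$, and $0<\rho\le R$. For a cohort $I\subseteq[M]$ of size $m$, define

$$f_I=\frac1m\sum_{i\in I}f_i,\qquad H_I(w)=\max_{\|\delta\|\le\rho}f_I(w+\delta),\qquad S_m(w)=\mathbb E_I H_I(w),$$

where $I$ is uniform among cohorts of size $m$. Then $S_1$ is the full-batch form of the objective of DP-FedSAM, and $S_M$ is the global objective. The sharpness of $w$ is $S_M(w)-f(w)$.

### 3.2 Differential Privacy

Two datasets are *adjacent* if they differ in one client. Primes denote quantities computed on an adjacent dataset.

**Definition 1** (Client-level Rényi privacy). An algorithm is *$\mu$-private* if its output laws $P,P'$ on adjacent datasets satisfy $D_\alpha(P'\|P)\le\alpha\mu^2/2$ for all $\alpha>1$, where $D_\alpha$ is the Rényi divergence.

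This is $\mu^2/2$-zero-concentrated privacy [16]. We assume $0<\mu\le1/2$ throughout. By Pinsker's inequality, $\mathrm{TV}(P,P')\le\mu/2$. By group privacy [16], changing $n$ clients changes the output law by at most $n^2\mu^2/2$ in KL divergence.

**Definition 2** (Minimax excess loss). Let

$$\mathcal E_m=\inf_{\hat w}\ \sup_{f_1,\dots,f_M}\Big(\mathbb E S_m(\hat w)-\min_{\mathcal W}S_m\Big).$$

The infimum is over $\mu$-private algorithms with output in $\mathcal W$. The supremum is over datasets satisfying Assumptions 1–3 below.

## 4. Methodology

Changing one client changes the sharpness by $O(B\rho/M)$. Treating this as an arbitrary bounded change would cost $B\rho d/N$. For smooth losses, however, most of the change comes from a term that is linear in the perturbation. We therefore introduce the tilted loss

$$\Phi(w,z)=\max_{\|\delta\|\le\rho}\big\{f(w+\delta)+\langle z,\delta\rangle\big\}.$$

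It is jointly convex, it is $\rho$-Lipschitz in $z$, and $\Phi(w,0)=S_M(w)$. To first order, changing a client shifts $z$ by an amount that depends on $w$. We hide this shift by making $z$ random.

> **Algorithm 1.** Given $E>0$, set $\beta=d/E$, $\lambda=E/R^2$ and $\nu=\rho^2/E$.
>
> *Plain sampler* [5], for a convex objective $F$. Output $w\in\mathcal W$ with density proportional to $\exp\big(-\beta[F(w)+\frac\lambda2\|w\|^2]\big)$.
>
> *Tilted sampler.* Draw $(w,z)\in\mathcal W\times\mathbb R^d$ with density proportional to $e^{-\beta U}$, where
> $$U(w,z)=\Phi(w,z)+\tfrac\lambda2\|w\|^2+\tfrac\nu2\|z\|^2.$$
> Output $w$.

Both samplers assume a trusted server. We do not claim that they are efficient, since evaluating $\Phi$ or $S_m$ requires maximizing a convex function.

## 5. Theoretical Analysis

We analyze sensitivity, privacy and excess loss in turn. All proofs are in the Appendix.

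**Assumption 1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Bounded gradient). $\|\nabla f_i(w)\|\le B$ for all $i$ and $w$.

**Assumption 3** (Convexity). Each $f_i$ is convex.

The first two assumptions also appear in [1]. The lower bounds remain valid without the third. Recall that $g=\min\{B,L\rho\}$ and $N=M\mu$.

### 5.1 Sensitivity Analysis

For adjacent datasets, let $\Delta=f'-f$. This function is $2B/M$-Lipschitz.

**Theorem 1** (Sensitivity).

(a) $S'_m-S_m$ is $2(B+mg)/M$-Lipschitz.

(b) $|S'_m-S_m-\Delta|\le 2B\rho/M$.

(c) There is a $2B/(\rho M)$-Lipschitz map $v:\mathbb R^d\to\mathbb R^d$ with $\|v\|\le2B/M$ such that, for all $w,z$,

$$\big|\Phi'(w,z)-\Phi(w,z+v(w))-\Delta(w)\big|\le 2g\rho/M.$$

**Remark 1.** The term $mg$ in (a) arises because one client may decide the worst perturbation for its whole cohort. For $m=M$, this bound does not tend to zero as the federation grows.

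### 5.2 Privacy Analysis

**Theorem 2** (Privacy).

(a) Suppose that $F'-F$ is always the sum of an $A_1/M$-Lipschitz function and a function bounded in absolute value by $A_2/M$. Then the plain sampler with $E=2(A_1R\sqrt d+A_2d)/N$ is $\mu$-private.

(b) The tilted sampler with $E=(20BR\sqrt d+4g\rho d)/N$ is $\mu$-private.

**Remark 2.** For $\epsilon\le1$ and $\delta_0\le1/2$, the same proof shows that the tilted sampler is $(\epsilon,\delta_0)$-DP with

$$E=O\Big(\frac{BR\sqrt{d\log(1/\delta_0)}+g\rho d}{M\epsilon}\Big).$$

### 5.3 Excess Loss Analysis

**Theorem 3** (Utility). The plain sampler satisfies $\mathbb EF(w)-\min_{\mathcal W}F\le3E/2$. The tilted sampler satisfies $\mathbb ES_M(w)-\min_{\mathcal W}S_M\le3E$.

The next theorem shows that the term linear in $d$ is unavoidable.

**Theorem 4** (Privacy forces sharpness). Let $q\ge128$ be an integer, $d\ge16q$ and $N\ge4$. Put $\tau=\min\{\rho/32,\ R/(2q)\}$ and $\gamma=\min\{B,L\tau\}$. There is a number

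$$\Lambda\ge\frac{\gamma\tau}{2}\min\Big\{1,\frac d{8qN}\Big\}$$

with the following property. Take any algorithm with output $\hat w\in\mathbb R^d$ whose laws on adjacent datasets are within $\mu/2$ in total variation. Then there are nonnegative losses satisfying Assumptions 1–3 and a point $w^*\in\mathcal W$ such that

$$f(0)=f(w^*)=0,\qquad S_M(w^*)\le\frac\Lambda q,\qquad \mathbb ES_M(\hat w)\ge\frac\Lambda{32}.$$

**Remark 3.** Take $R=q\rho/16$ and $4\le N\le d/(8q)$. Then $\mathbb ES_M(\hat w)$ is at least $2^{-16}g\rho$, and it is at least $q/32$ times the optimum. Choosing $q\ge64K$ rules out any general guarantee of the form $K\min_{\mathcal W}S_M+o(g\rho)$ when $N=o(d)$. The theorem covers every $(\epsilon,\delta_0)$-DP algorithm with $\epsilon+2\delta_0\le\mu$, whatever its computation or communication.

**Theorem 5** (Minimax rates). With absolute implied constants,

$$\mathcal E_M\asymp BR\min\Big\{1,\frac{\sqrt d}N\Big\}+g\rho\min\Big\{1,\frac dN\Big\}.\tag{1}$$

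If $N\ge32md$, then

$$\mathcal E_m\asymp\frac{BR\sqrt d+\min\{mgR\sqrt d,\ B\rho d\}}{N}.\tag{2}$$

The upper bound in (2) holds for all $N$ and all $m\le M$.

**Remark 4.** For $N\ge d$, flatness dominates (1) once $g\rho$ exceeds $BR/\sqrt d$. For example, take $\rho=Rd^{-1/4}$, $L\rho=B$ and $N=d^2$. The rate is $BRd^{3/4}/N$, whereas the earlier bounds are $BRd^{1/2}/N$ from below and $BRd/N$ from above.

**Remark 5.** Take $R=\rho$, $L\rho=B/\sqrt d$ and $N\ge32d^2$. Then

$$\mathcal E_1\asymp\mathcal E_M\asymp B\rho\sqrt d/N,\qquad \mathcal E_d\asymp B\rho d/N.$$

The cost is therefore not monotone in the cohort size. For the global objective, one hidden tilt absorbs a client's gradient. For cohorts, that gradient tilts only the cohorts containing the client, and (2) shows that no mechanism can hide it as cheaply.

## 6. Conclusion

Local flatness has the same worst-case privacy cost as ordinary training. Global flatness adds a cost that is linear in the dimension, even for smooth convex losses, and sharing a perturbation within a cohort can cost more still. These are worst-case statements about empirical objectives, and they do not predict the sharpness of a particular network. The cohort rate for $N/(32d)<m<M$ remains open.

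## Appendix: Main Proof

### A.1 Preliminary Lemmas

A random variable $X$ is *$s$-sub-Gaussian* if $\log\mathbb Ee^{t(X-\mathbb EX)}\le t^2s^2/2$ for all real $t$. This implies $\operatorname{Var}X\le s^2$.

**Lemma 1** (The log-Sobolev inequality of [17], with Herbst's argument). Let $x$ have density proportional to $e^{-V}$ on a convex set, where $V$ is $\kappa$-strongly convex. Every $A$-Lipschitz function of $x$ is $A/\sqrt\kappa$-sub-Gaussian.

**Lemma 2** (See [18, 5]). Let $U$ be continuous and strongly convex on a closed convex subset of $\mathbb R^n$ with nonempty interior. Under the density proportional to $e^{-\beta U}$, we have $\mathbb EU\le\min U+n/\beta$.

*Proof.* Translate so that $\min U=U(0)=0$, and put $U=\infty$ outside the set. Let $Z(\beta)=\int e^{-\beta U}$. By convexity, $\beta^nZ(\beta)=\int e^{-\beta U(y/\beta)}dy$ is nondecreasing in $\beta$. Its logarithmic derivative is $n/\beta-\mathbb EU$. ∎

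**Lemma 3.** Let $dP'/dP\propto e^{-X_1-X_2}$, where $X_1$ is $s_1$-sub-Gaussian under $P$ and $|X_2|\le s_2$. Then $D_\alpha(P'\|P)\le2\alpha(s_1+s_2)^2$ for all $\alpha>1$. Also, with $P$-probability at least $1-\delta_0$,

$$\log(dP/dP')\le 2s_2+s_1^2/2+s_1\sqrt{2\log(1/\delta_0)}.$$

*Proof.* By Hoeffding's lemma and Hölder's inequality, $X=X_1+X_2$ is $s$-sub-Gaussian with $s=s_1+s_2$. After centering $X$, Jensen's inequality gives

$$(\alpha-1)D_\alpha=\log\mathbb Ee^{-\alpha X}-\alpha\log\mathbb Ee^{-X}\le\alpha^2s^2/2.$$

Thus $D_\alpha\le\alpha s^2$ for $\alpha\ge2$, and $D_\alpha\le D_2\le2s^2$ for $\alpha<2$. For the last claim,

$$\log(dP/dP')=X+\log\mathbb Ee^{-X}\le X_1-\mathbb EX_1+s_1^2/2+2s_2,$$

and the sub-Gaussian tail bound applies. ∎

**Lemma 4.** Let $e$ be uniform on $\{\pm r^{-1/2}\}^r$. Suppose that a fixed set of $n\le\sqrt r/(2\mu)$ clients have losses depending on $e$, and that the other losses are fixed. If $y$ is a function of a $\mu$-private output and $\|y\|\le1$, then $\mathbb E\langle e,y\rangle\ge-1/2$.

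*Proof.* Compare with the experiment in which those $n$ losses are zero. There $y$ is independent of $e$, so $\log\mathbb E\exp(-t\langle e,y\rangle)\le t^2/(2r)$. The two joint laws of $(e,y)$ have KL divergence at most $n^2\mu^2/2\le r/8$. The Donsker–Varadhan inequality gives $-t\,\mathbb E\langle e,y\rangle\le r/8+t^2/(2r)$ in the original experiment. Take $t=r/2$. ∎

We also use the standard properties of the Moreau envelope. If $\phi$ is convex and $\gamma$-Lipschitz, then $\tilde\phi(w)=\min_y\{\phi(y)+\frac L2\|w-y\|^2\}$ is convex, $\gamma$-Lipschitz and $L$-smooth, and

$$\phi-\gamma^2/(2L)\le\tilde\phi\le\phi.\tag{3}$$

### A.2 Proof of Sensitivity Analysis

*Proof of Theorem 1.* Let $i$ be the changed client. It belongs to a fraction $m/M$ of the cohorts, and the other cohorts are unaffected. Fix a cohort $I$ containing $i$.

(a) The convex function $H_I$ is differentiable almost everywhere. At such a point $w$, let $\delta$ attain the maximum. Since $f_I(\cdot+\delta)\le H_I$ with equality at $w$, we have $\nabla H_I(w)=\nabla f_I(w+\delta)$. Hence, almost everywhere,

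$$\|\nabla H'_I(w)-\nabla H_I(w)\|=\|\nabla f'_I(w+\delta')-\nabla f_I(w+\delta)\|\le2B/m+2g.$$

The function $H'_I-H_I$ is Lipschitz, so this bounds its Lipschitz constant. Average over $I$.

(b) We have $f'_I=f_I+(M/m)\Delta$ and $|\Delta(w+\delta)-\Delta(w)|\le2B\rho/M$. Thus $|H'_I-H_I-(M/m)\Delta|\le2B\rho/m$. Average over $I$.

(c) Take $v=\nabla\Delta$ if $L\rho\le B$, and $v=0$ otherwise. The stated bounds on $v$ hold in both cases. Smoothness in the first case, and the Lipschitz bound in the second, give

$$|\Delta(w+\delta)-\Delta(w)-\langle v(w),\delta\rangle|\le2g\rho/M\qquad(\|\delta\|\le\rho).$$

Insert this into the definition of $\Phi'$. ∎

### A.3 Proof of Privacy Analysis

*Proof of Theorem 2.* (a) The potential is $\beta\lambda$-strongly convex, and $\sqrt{\beta/\lambda}=R\sqrt d/E$. By Lemma 1, Lemma 3 applies with $s_1=A_1R\sqrt d/(ME)$ and $s_2=A_2d/(ME)$. These sum to $\mu/2$.

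(b) The output has density proportional to $e^{-V}$, where $V(w)=-\log\int e^{-\beta U(w,z)}dz$. We split $V'-V$ into a sub-Gaussian part and a bounded part. Expectations refer to the unprimed joint law. Put

$$\theta=\frac{2B}M\sqrt{\beta\nu}=\frac{2B\rho\sqrt d}{ME}\le1.$$

*Step 1: shift the tilt.* Apply Theorem 1(c), and change variables from $z$ to $z+v(w)$ in the integral defining $V'$. Up to an error of at most $2\beta g\rho/M$, the difference $V'(w)-V(w)$ equals

$$\beta\Delta(w)+\tfrac{\beta\nu}2\|v(w)\|^2-\log\mathbb E\big[e^{\beta\nu\langle z,v(w)\rangle}\mid w\big].$$

Given $w$, the potential of $z$ is $\beta\nu$-strongly convex. By Jensen's inequality and Lemma 1, the logarithm exceeds $\beta\nu\langle\mathbb E[z\mid w],v(w)\rangle$ by an amount in $[0,\beta\nu\|v(w)\|^2/2]$. Therefore

$$\big|V'-V-\beta\Delta+\beta\nu\langle\mathbb E[z\mid w],v\rangle\big|\le2\beta g\rho/M+\theta^2/2.\tag{4}$$

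*Step 2: truncate the tilt.* Since $\Phi$ is $\rho$-Lipschitz in $z$, integration by parts gives

$$E=d/\beta=\mathbb E[\langle z,\nabla_zU\rangle\mid w]\ge\nu\,\mathbb E[\|z\|^2\mid w]-\rho\,\mathbb E[\|z\|\mid w].$$

So $y=(\rho/E)\,\mathbb E[\|z\|\mid w]$ satisfies $y^2-y\le1$, and $y\le2$. Let $\Pi$ be the projection onto the ball of radius $2E/\rho$. By Lemma 1,

$$\mathbb E[\|z-\Pi z\|\mid w]=\mathbb E[(\|z\|-2E/\rho)_+\mid w]\le\operatorname{Var}(\|z\|\mid w)^{1/2}\le(\beta\nu)^{-1/2}.$$

Replacing $z$ by $\Pi z$ in (4) thus adds an error of at most $\theta$. Define

$$\psi(w,z)=\beta\Delta(w)-\beta\nu\langle\Pi z,v(w)\rangle.$$

Using $\theta\le1$ and $\rho\le R$, we obtain

$$\big|V'-V-\mathbb E[\psi\mid w]\big|\le s_2:=\frac{2g\rho d+3BR\sqrt d}{ME}.$$

*Step 3: concentration.* Since $\nu\|\Pi z\|\le2\rho$, the function $\psi$ is $6\beta B/M$-Lipschitz in $w$. It is $2\beta\nu B/M$-Lipschitz in $z$. In the coordinates $(\sqrt{\beta\lambda}\,w,\sqrt{\beta\nu}\,z)$, the joint potential is $1$-strongly convex, and the Lipschitz constant of $\psi$ is at most

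$$\sqrt{\big(6BR\sqrt d/(ME)\big)^2+\theta^2}\le s_1:=\frac{7BR\sqrt d}{ME}.$$

By Lemma 1, $\psi$ is $s_1$-sub-Gaussian. By conditional Jensen, so is $\mathbb E[\psi\mid w]$. Our choice of $E$ gives $s_1+s_2=\mu/2$, and Lemma 3 finishes the proof. The tail bound in that lemma gives Remark 2. ∎

### A.4 Proof of Excess Loss Analysis

*Proof of Theorem 3.* For the plain sampler, Lemma 2 bounds the excess by $d/\beta+\lambda R^2/2=3E/2$. For the tilted sampler, it gives

$$\mathbb EU\le\min U+2E\le\min_{\mathcal W}S_M+5E/2.$$

Also, $U(w,z)\ge S_M(w)-\rho\|z\|+\frac\nu2\|z\|^2\ge S_M(w)-E/2$. ∎

*Proof of Theorem 4.* Set

$$n=\Big\lfloor\frac1{2\mu}\Big\rfloor,\qquad k=\min\Big\{\Big\lfloor\frac Mn\Big\rfloor,\Big\lfloor\frac d{2q}\Big\rfloor\Big\},\qquad\Lambda=\frac{kn}M\gamma\tau.$$

The hypotheses give $k\ge8$. Since $n\ge1/(4\mu)$, the number $\Lambda$ satisfies the stated bound. We use only $2kq$ coordinates, written $w=(x_1,\dots,x_k,y)$ with $x_j\in\mathbb R^q$ and $y\in\mathbb R^{kq}$.

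*Step 1: the losses.* For $a\in[q]$, let $s_a$ be the $a$-th basis vector of $\mathbb R^q$ minus $\mathbf 1/q$. For a word $c\in[q]^k$, put $A_c=(s_{c_1},\dots,s_{c_k})/\sqrt k$. Then

$$\sum_as_a=0,\qquad\langle A_c,A_{c'}\rangle=\operatorname{agr}(c,c')-1/q,$$

where $\operatorname{agr}$ is the fraction of positions at which two words agree.

Choose unit vectors $e_c\in\mathbb R^{kq}$ with $|\langle e_c,e_{c'}\rangle|\le1/2$ for $c\ne c'$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $q^{2k}\exp(-kq/8)<1$. Define the unit vectors

$$u_c^\pm=\tfrac1{\sqrt2}\big(A_c,\ \pm\sqrt{1+1/q}\;e_c\big).$$

If $u$ and $u'$ belong to different words, then $\langle u,u'\rangle\le3/4$. For $\|\delta\|\le\rho$, this gives

$$\min\{\langle u,\delta\rangle,\langle u',\delta\rangle\}\le\tfrac\rho2\|u+u'\|\le\rho\sqrt{7/8}<15\rho/16.\tag{5}$$

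Let

$$\phi_{j,a}(w)=\gamma\max_{c:\,c_j=a}\ \max_\pm\big(\langle u_c^\pm,w\rangle-\rho+\tau\big)_+.$$

Draw $\sigma$ uniformly from $[q]^k$. For each $j\in[k]$, give the Moreau envelope $\tilde\phi_{j,\sigma_j}$ to a separate group of $n$ clients. Give the zero loss to the remaining clients. These losses are nonnegative, vanish at $0$, and satisfy Assumptions 1–3.

*Step 2: a flat minimizer.* Put $w^*=-\sqrt2q\tau(A_\sigma,0)$, which lies in $\mathcal W$. For $\|\delta\|\le\rho$,

$$\langle u_c^\pm,w^*+\delta\rangle-\rho+\tau=\langle u_c^\pm,\delta\rangle-\rho+\tau\big(2-q\operatorname{agr}(c,\sigma)\big).$$

This is positive only if $\langle u_c^\pm,\delta\rangle>\rho-2\tau\ge15\rho/16$. In particular, $f(w^*)=0$. By (5), for each $\delta$ it is positive for at most one word $c$. Only the groups with $\sigma_j=c_j$ then have positive loss. Writing $t=\operatorname{agr}(c,\sigma)$ and using (3), we get

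$$f(w^*+\delta)\le\Lambda\,t\,(2-qt)_+\le\Lambda/q.$$

Hence $S_M(w^*)\le\Lambda/q$.

*Step 3: a bad direction for any model.* Given $w$, let $T_j=\max_a\langle s_a,x_j\rangle\ge0$ and

$$Q_j(w)=\{a:\langle s_a,x_j\rangle\ge-T_j\}.$$

The numbers $\langle s_a,x_j\rangle$ sum to zero and are at most $T_j$, so $|Q_j(w)|\ge q/2$.

Let $J=\{j:\sigma_j\in Q_j(w)\}$. Let $J_0$ consist of the $\lfloor|J|/2\rfloor$ members of $J$ with the smallest $T_j$. Define a word $c$ by taking $c_j=\sigma_j$ on $J_0$, and a letter attaining $T_j$ elsewhere. Then

$$\sum_j\langle s_{c_j},x_j\rangle\ge\sum_{j\in J\setminus J_0}T_j-\sum_{j\in J_0}T_j\ge0.$$

Consequently, one vector $u\in\{u_c^+,u_c^-\}$ has $\langle u,w\rangle\ge0$. At $w+\rho u$, each client in a group $j\in J_0$ has loss at least $\gamma\tau-\gamma^2/(2L)\ge\gamma\tau/2$, by (3). Thus

$$S_M(w)\ge\frac\Lambda{2k}\Big\lfloor\frac{|J|}2\Big\rfloor.\tag{6}$$

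*Step 4: privacy.* Fix $j$, and run the algorithm with $\sigma_j$ replaced by an independent letter. The resulting output is independent of $\sigma_j$, so its set $Q_j$ contains $\sigma_j$ with probability at least $1/2$. The replacement changes at most $n$ clients, and hence changes this probability by at most $n\mu/2\le1/4$.

For the actual output, therefore, $\mathbb E|J|\ge k/4$. Since $k\ge8$,

$$\mathbb E\lfloor|J|/2\rfloor\ge(k/4-1)/2\ge k/16.$$

By (6), the average of $\mathbb ES_M(\hat w)$ over $\sigma$ is at least $\Lambda/32$. Some $\sigma$ attains this bound. ∎

### A.5 Proof of the Minimax Rates

*Proof of Theorem 5.* We prove the upper bounds first.

**Upper bound for cohorts.** By Theorem 1(a) and (b), Theorem 2(a) applies to $F=S_m$ with either $(A_1,A_2)=(2B+2mg,\,0)$ or $(2B,\,2B\rho)$. Use the better choice in Theorem 3.

**Upper bound for the global objective.** If $N\ge d$, use the tilted sampler. If $N\le\sqrt d$, output $0$. Its excess is at most $BR$ because $S_M$ is $B$-Lipschitz.

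In the remaining case, run the plain sampler on $F=f$ with $(A_1,A_2)=(2B,0)$. Let $w^\circ$ minimize $f$ on $\mathcal W$, and put $\eta=f(w)-f(w^\circ)$. Then $\mathbb E\eta\le6BR\sqrt d/N$. Optimality gives $\langle\nabla f(w^\circ),x-w^\circ\rangle\ge0$ for $x\in\mathcal W$. Convexity and smoothness therefore give

$$\min_{\mathcal W}S_M\ge f(w^\circ)+\rho\|\nabla f(w^\circ)\|,\qquad\|\nabla f(w)-\nabla f(w^\circ)\|^2\le2L\eta.$$

Since $S_M(w)\le f(w)+\rho\|\nabla f(w)\|+L\rho^2/2$, the excess is at most

$$\eta+\rho\sqrt{2L\eta}+L\rho^2/2\le2\eta+L\rho^2.$$

It is also at most $\eta+B\rho$. Hence it is at most $2\eta+g\rho$, as required.

**Lower bound common to all $m$.** Give the loss $B\langle e,w\rangle$ to $n=\min\{M,\lfloor\sqrt d/(2\mu)\rfloor\}$ clients, with $e$ as in Lemma 4 and $r=d$. Give the zero loss to the rest. Then $S_m(w)$ equals $(nB/M)\langle e,w\rangle$ plus a constant. By Lemma 4,

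$$\mathcal E_m\ge\frac{nBR}{2M}\ge\frac{BR}8\min\Big\{1,\frac{\sqrt d}N\Big\}.\tag{7}$$

**Lower bound for the global objective.** If $d<2048$ or $N<4$, the second term of (1) is at most $46$ times the first, and (7) suffices. Otherwise, apply Theorem 4 with $q=128$. Then $\tau=\min\{\rho/32,R/256\}\ge\rho/256$ and $\gamma\ge g/256$, so

$$\mathcal E_M\ge3\Lambda/128\gtrsim g\rho\min\{1,d/N\}.$$

Together with (7), this proves (1).

**Lower bound for cohorts.** If $d=1$ or $mg<32B$, then (7) suffices. Otherwise, set

$$\gamma=\frac g8,\qquad a=\frac B{2m},\qquad\ell=\frac{B\rho}{mg}\le\frac\rho{32}.$$

These satisfy $a\rho=4\gamma\ell$ and $a\le\gamma/8$. Put

$$b=\min\{d-1,\lfloor R^2/\ell^2\rfloor\},\qquad r=\Big\lfloor\frac{d-1}b\Big\rfloor,\qquad n=\Big\lfloor\frac{\sqrt r}{2\mu}\Big\rfloor.$$

Write $w=(w_0,w_1,\dots,w_b)\in\mathbb R\times(\mathbb R^r)^b$, ignoring any remaining coordinates.

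*Step 1: the losses.* Let

$$\mathcal P=\{w:\ |w_0|\le3\rho/4-\ell,\ \ \|w_j\|\le3\rho/4\text{ for }j\ge1\}.$$

Let $h(s)=4\gamma s_+^2/\rho$ for $s\le\rho/8$, and $h(s)=\gamma(s-\rho/16)$ for $s\ge\rho/8$. Note that $h(s)\ge\gamma(s-\rho/16)$ for all $s$. The function $\phi=h(\operatorname{dist}(\cdot,\mathcal P))$ is the Moreau envelope of $\gamma\operatorname{dist}(\cdot,\mathcal P)$ with parameter $g/\rho\le L$.

Draw $e_1,\dots,e_b$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. For each $j\ge1$, give the loss $\phi(w)+\frac B2\langle e_j,w_j\rangle$ to a separate group of $n$ *active* clients. Give $\phi$ to all other clients. This is possible because $bn\le d/(2\mu)\le M/(64m)$. Assumptions 1–3 hold.

Define

$$w^*=(0,-\ell e_1,\dots,-\ell e_b)\in\mathcal W,\qquad H^*=h(\rho/4+\ell)=\gamma(3\rho/16+\ell).$$

We have $a\rho\le H^*$. Let $t$ denote the number of active clients in a cohort $I$.

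*Step 2: the value at $w^*$.* Block $j\ge0$ of $w^*+\delta$ violates its constraint in $\mathcal P$ only if $\|\delta_j\|>3\rho/4-\ell>\rho/\sqrt2$. So at most one block is violated. If it is block $j$, convexity of $h$ gives

$$\phi(w^*+\delta)\le h(\|\delta_j\|+\ell-3\rho/4)\le H^*\|\delta_j\|/\rho.\tag{8}$$

In particular, $H_I(w^*)\le H^*$ when $t=0$.

Now let $t=1$, with the active client in group $j$, so that $f_I(w)=\phi(w)+a\langle e_j,w_j\rangle$. If block $j$ is not violated, then (8) and Cauchy–Schwarz give

$$f_I(w^*+\delta)\le\sqrt{(H^*)^2+a^2\rho^2}\le H^*+a\rho/2=H^*+2\gamma\ell.$$

If block $j$ is violated, then

$$f_I(w^*+\delta)\le h(\|\delta_j-\ell e_j\|-3\rho/4)+a\langle e_j,\delta_j\rangle.$$

The right side is convex in $\delta_j$, so its maximum is attained on $\|\delta_j\|=\rho$. With $c=\langle e_j,\delta_j\rangle/\rho$, it equals

$$h\big(\sqrt{\rho^2-2\rho\ell c+\ell^2}-3\rho/4\big)+4\gamma\ell c.$$

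The derivative in $c$ is at least $4\gamma\ell-\gamma\rho\ell/(\rho-\ell)>0$. At $c=1$, the value is $h(\rho/4-\ell)+4\gamma\ell=H^*+2\gamma\ell$. In both cases, then,

$$H_I(w^*)\le H^*+2\gamma\ell\qquad(t=1).\tag{9}$$

*Step 3: the value at a private output $w$.* Let $\xi=(\max_{j\ge1}\|w_j\|-\ell)_+$. Expectations in this step are over $e_1,\dots,e_b$ and the algorithm.

Suppose $t=0$. Perturbing outward in block $0$, or in the largest other block, gives

$$H_I(w)\ge H^*+\gamma\xi\ge H_I(w^*)+\gamma\xi.\tag{10}$$

Suppose $t=1$, with active group $j$. The perturbation $\delta_j=\rho e_j$ gives

$$H_I(w)\ge H^*+3\gamma\ell+(\gamma+a)\langle e_j,w_j\rangle.$$

Condition on the other groups, and apply Lemma 4 to the projection of $w_j/\ell$ onto the unit ball. This yields $\mathbb E\langle e_j,w_j\rangle\ge-\ell/2-\mathbb E\xi$. By (9) and $a\le\gamma/8$,

$$\mathbb E[H_I(w)-H_I(w^*)]\ge\tfrac7{16}\gamma\ell-\tfrac98\gamma\,\mathbb E\xi.\tag{11}$$

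Suppose $t\ge2$. The linear part of $f_I$ has absolute value at most $ta(\rho+\ell+\xi)$ at $w+\delta$, and at most $ta(\rho+\ell)$ at $w^*+\delta$. Comparing with the case $t=0$ gives

$$H_I(w)-H_I(w^*)\ge-ta(2\rho+2\ell+\xi)\ge-t\gamma(9\ell+\xi).\tag{12}$$

*Step 4: average over cohorts.* Let $p=\mathbb E_It=bnm/M\le1/64$. Sampling without replacement gives $\mathbb E_I[t(t-1)]\le p^2$. Hence

$$\Pr[t=0]\ge1-p,\qquad p-p^2\le\Pr[t=1]\le p,\qquad\mathbb E_I[t\mathbf 1_{t\ge2}]\le p^2.$$

Combining (10)–(12), we obtain

$$\begin{aligned}\mathbb E[S_m(w)-S_m(w^*)]&\ge\gamma\,\mathbb E\xi\,\big(1-\tfrac{17}8p-p^2\big)+\gamma\ell\big(\tfrac7{16}(p-p^2)-9p^2\big)\\&\ge\frac{p\gamma\ell}4=\frac{bnB\rho}{32M}.\end{aligned}$$

Finally, $br\ge d/4$ and $n\ge\sqrt r/(4\mu)$ give $bn\ge\sqrt{bd}/(8\mu)$. Also, $b\ge\frac12\min\{d,R^2/\ell^2\}$. Therefore

$$\mathcal E_m\gtrsim\frac{B\rho}N\min\Big\{d,\frac{R\sqrt d}\ell\Big\}=\frac{\min\{B\rho d,\ mgR\sqrt d\}}N.$$

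Together with (7), this proves (2). ∎
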